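# A SHORT PROOF OF THE SEQUENTIAL FORMULAE FOR NORMALS TO CONVEX SUBLEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sublevel set $S=[\Phi\le\lambda]$ of a lower semicontinuous convex function $\Phi:X\to\mathbb R\cup\{+\infty\}$ on a reflexive Banach space. Cabot and Thibault described its normal cones without any qualification condition, proving in particular that
$$N_S(\bar x)=\limsup_{x\to\bar x}\mathbb R_+\partial\Phi(x)\quad\text{if }\Phi(\bar x)=\lambda .$$
We give a short proof of their full theorem, including the case $\Phi(\bar x)<\lambda$, by minimizing an exponential penalty. It uses only weak compactness, weak lower semicontinuity and the classical sum rule with a continuous summand, and it produces the explicit multipliers $\mu_n=e^{n(\Phi(x_n)-\lambda)}$. The argument also covers finitely many convex constraints. Combined with Ekeland's principle, it gives the weak-star version of the formula for one constraint in any Banach space.

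*2020 Mathematics Subject Classification.* Primary 90C25, 52A41, 49J52.

*Key words and phrases.* Convex function, normal cone, sublevel set, exponential penalty.

## 1. Introduction

The multiplier rule of convex programming expresses the normals to a constraint set through subgradients of the constraint. If $\Phi$ is a continuous convex function on a normed space and $S=[\Phi\le\lambda]$, the rule reads
$$N_S(\bar x)=\mathbb R_+\partial\Phi(\bar x)\quad\text{if }\Phi(\bar x)=\lambda, \tag{1.1}$$
provided that the Slater condition $[\Phi<\lambda]\neq\emptyset$ holds; see [14, Section 23] for the finite-dimensional case. This condition cannot be dropped. For $\Phi(x)=x^2$ on $\mathbb R$ and $\lambda=0$, the two sides of (1.1) are $\mathbb R$ and $\{0\}$.

Cabot and Thibault [6, Theorem 3.1] showed that no such condition is needed if subgradients at nearby points are allowed. When $X$ is a reflexive Banach space and $\Phi:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and convex, their theorem gives
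$$N_S(\bar x)=\begin{cases}\displaystyle\limsup_{x\to\bar x}\mathbb R_+\partial\Phi(x)&\text{if }\Phi(\bar x)=\lambda,\\[2mm] \displaystyle\limsup_{x\to\bar x,\ \mu\downarrow0}\mu\,\partial\Phi(x)=N_{\operatorname{dom}\Phi}(\bar x)&\text{if }\Phi(\bar x)<\lambda,\end{cases} \tag{1.2}$$
together with two formulae involving the complementarity condition $\mu(\Phi(x)-\lambda)\to0$.

The earlier proofs known to us start from another qualification-free formula and then convert it. Both arguments in [6] rest on Thibault's sequential chain rules [15]. These may produce zero multipliers, which are removed by a separate study of the horizon subdifferential, based on Borwein's version [4] of the Brøndsted–Rockafellar theorem [5]. A further lemma on complementarity then leads to (1.2). Hantoute and Svensson [11] first describe the normal cone by $\varepsilon$-subdifferentials at $\bar x$. For $\lambda=\Phi(\bar x)$, they then pass to exact subgradients by results of Brøndsted–Rockafellar type. Caro, Correa and Hantoute [7] recently obtained $\varepsilon$-subdifferential formulae from a description of the normal cone to the domain of a supremum. The papers [7, 11] also treat locally convex spaces and infinitely many constraints, which we do not consider.

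Our purpose is to prove the theorem directly. Given $x^*\in N_S(\bar x)$, we take a minimizer $x_n$ of
$$x\longmapsto \frac1n\,e^{n(\Phi(x)-\lambda)}+\|x-\bar x\|^2-\langle x^*,x-\bar x\rangle . \tag{1.3}$$
This one sequence serves for all the formulae. Its multipliers are positive, so there is no degenerate case to remove, and complementarity follows from the inequality $se^s\ge-1$. The proof uses no sequential calculus, conjugate functions, $\varepsilon$-subgradients or horizon subgradients. It needs neither Ekeland's principle nor the Brøndsted–Rockafellar theorem.

The ingredients of (1.3) are well known. Deriving multiplier rules from a penalty and a quadratic localizing term is the method of McShane [13]; see also [2]. The closest argument we know is that of Börgens, Kanzow, Mehlitz and Wachsmuth [3, Proposition 3.3], who use a quadratic penalty for smooth constraint maps on a reflexive space. Exponential penalties are classical in multiplier methods [12], and they approximate normal cones to smooth sublevel sets in the study of sweeping processes [8]. The convergence of our minimizers follows the pattern behind Attouch's theorem [1], although that theorem is not invoked. Our contribution is to observe that this penalty gives the whole theorem of Cabot and Thibault for nonsmooth, extended-valued functions.

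Section 2 lists the tools and Section 3 proves the theorem. Sections 4 and 5 adapt the proof to nonreflexive spaces and to several constraints, recovering [6, Theorems 4.1 and 5.1].

## 2. Notation and preliminary facts

Throughout, $X$ is a real Banach space and $\mathbb R_+=[0,+\infty[$. For a convex function $f:X\to\mathbb R\cup\{+\infty\}$ and $x\in\operatorname{dom}f$, we write
$$\partial f(x)=\{u^*\in X^*:\ \langle u^*,y-x\rangle\le f(y)-f(x)\ \text{ for all }y\in X\},$$
and we put $\partial f(x)=\emptyset$ outside $\operatorname{dom}f$. If $C$ is a convex set with indicator function $\delta_C$, then $N_C=\partial\delta_C$.

We use the conventions $e^{+\infty}=+\infty$ and, as in [6], $0f=\delta_{\operatorname{dom}f}$. Thus
$$\mu\,\partial f(x)\subset\partial(\mu f)(x)\quad\text{for }\mu\ge0,\quad\text{with equality for }\mu>0. \tag{2.1}$$
An upper limit of sets $M(x,\mu)\subset X^*$ consists of the norm limits of sequences $x_n^*\in M(x_n,\mu_n)$, where $(x_n,\mu_n)$ satisfies the conditions written under the symbol $\limsup$. Convergence in $X$ is in norm unless stated otherwise, and $\mu\downarrow0$ means $\mu>0$ and $\mu\to0$.

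The main proof relies on two textbook facts; see [10, Chapters I and II].

**(A)** A lower semicontinuous convex function is weakly lower semicontinuous. If $X$ is reflexive, every bounded sequence has a weakly convergent subsequence, and hence every proper, coercive, lower semicontinuous convex function on $X$ has a minimizer.

**(B)** (Moreau–Rockafellar sum rule.) Let $f$ be proper, lower semicontinuous and convex, and let $g:X\to\mathbb R$ be continuous and convex. If $z$ minimizes $f+g$, then $0\in\partial f(z)+\partial g(z)$.

We also note that
$$v^*\in\partial\|\cdot\|^2(z)\quad\Longrightarrow\quad\|v^*\|\le2\|z\|, \tag{2.2}$$
because $t\langle v^*,h\rangle\le(\|z\|+t)^2-\|z\|^2$ whenever $\|h\|\le1$ and $t>0$.

**Lemma 2.1.** *Let $\Phi:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, let $g:X\to\mathbb R$ be continuous and convex, and let $n\ge1$. If $z$ minimizes $F=\frac1ne^{n\Phi}+g$, then there is $u^*\in\partial\Phi(z)$ such that $-e^{n\Phi(z)}u^*\in\partial g(z)$.*

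*Proof.* Necessarily $z\in\operatorname{dom}\Phi$. Put $\mu=e^{n\Phi(z)}>0$. For $y\in\operatorname{dom}\Phi$, consider the smooth function
$$\theta(t)=\tfrac1n\,e^{n[(1-t)\Phi(z)+t\Phi(y)]}+(1-t)g(z)+tg(y).$$
By convexity of $\Phi$ and $g$, we have $\theta(t)\ge F((1-t)z+ty)\ge F(z)=\theta(0)$ for $t\in[0,1]$. Hence
$$0\le\theta'(0)=\mu\big(\Phi(y)-\Phi(z)\big)+g(y)-g(z).$$
So $z$ minimizes $\mu\Phi+g$, and we conclude by (B) and (2.1). □

## 3. The sequential formulae in a reflexive space

The equalities (3.1)–(3.3) below form Theorem 3.1 of [6]. The last assertion adds explicit multipliers.

**Theorem 3.1.** *Suppose that $X$ is reflexive and that $\Phi:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and convex. Let $\lambda\in\mathbb R$ and $\bar x\in S=[\Phi\le\lambda]$. Then*
$$N_S(\bar x)=\limsup_{\substack{x\to\bar x,\ \mu\ge0\\ \mu(\Phi(x)-\lambda)\to0}}\partial(\mu\Phi)(x), \tag{3.1}$$
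$$N_S(\bar x)=\limsup_{\substack{x\to\bar x,\ \mu\ge0\\ \mu(\Phi(x)-\lambda)\to0}}\mu\,\partial\Phi(x), \tag{3.2}$$
$$N_S(\bar x)=\begin{cases}\displaystyle\limsup_{x\to\bar x}\mathbb R_+\partial\Phi(x)&\text{if }\Phi(\bar x)=\lambda,\\[2mm] \displaystyle\limsup_{x\to\bar x,\ \mu\downarrow0}\mu\,\partial\Phi(x)=N_{\operatorname{dom}\Phi}(\bar x)&\text{if }\Phi(\bar x)<\lambda.\end{cases} \tag{3.3}$$
*Moreover, for each $x^*\in N_S(\bar x)$ there are $x_n\to\bar x$ and $u_n^*\in\partial\Phi(x_n)$ such that, with $\mu_n=e^{n(\Phi(x_n)-\lambda)}$,*
$$\mu_nu_n^*\to x^*,\qquad\mu_n(\Phi(x_n)-\lambda)\to0,\qquad\mu_n(\Phi(\bar x)-\lambda)\to0. \tag{3.4}$$

*Proof.* Replacing $\Phi$ by $\Phi(\bar x+\cdot)-\lambda$, we may assume that $\bar x=0$ and $\lambda=0$. In particular $\Phi(0)\le0$.

*Step 1: construction of the sequences.* Let $x^*\in N_S(0)$. The function
$$F_n(x)=\tfrac1ne^{n\Phi(x)}+\|x\|^2-\langle x^*,x\rangle$$
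is lower semicontinuous, convex and coercive, and $F_n(0)\le1/n$. By (A) it has a minimizer $x_n$, and
$$\tfrac1ne^{n\Phi(x_n)}+\|x_n\|^2\le\tfrac1n+\langle x^*,x_n\rangle. \tag{3.5}$$
This shows that $(x_n)$ is bounded. The right side of (3.5) is therefore at most some constant $C>0$, and so $\Phi(x_n)\le\frac1n\log(Cn)\to0$. By (A), every subsequence of $(x_n)$ has a further subsequence converging weakly to a point of $S$. Since $x^*$ is nonpositive on $S$, we get $\limsup_n\langle x^*,x_n\rangle\le0$. Now (3.5) gives $\|x_n\|\to0$.

Put $\mu_n=e^{n\Phi(x_n)}$. Lemma 2.1, applied with $g=\|\cdot\|^2-x^*$, and (2.2) provide $u_n^*\in\partial\Phi(x_n)$ with
$$\|x^*-\mu_nu_n^*\|\le2\|x_n\|\to0.$$
Use in turn the inequality $se^s\ge-1$ at $s=n\Phi(x_n)$, the inequality $\Phi(0)\le0$, and the subgradient inequality. This gives
$$-\tfrac1n\ \le\ \mu_n\Phi(x_n)\ \le\ \mu_n\Phi(x_n)-\mu_n\Phi(0)\ \le\ \langle\mu_nu_n^*,x_n\rangle. \tag{3.6}$$
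Both ends tend to $0$, hence so do $\mu_n\Phi(x_n)$ and $\mu_n\Phi(0)$. This proves (3.4). If $\Phi(0)<0$, it also shows that $\mu_n\to0$. In view of (2.1), $N_S(0)$ is contained in the upper limits in (3.1), (3.2) and the relevant case of (3.3).

*Step 2: the reverse inclusions.* Now take arbitrary sequences $x_n\to0$, $\mu_n\ge0$ and $x_n^*\in\partial(\mu_n\Phi)(x_n)$ with $x_n^*\to x^*$. By (2.1), this covers all the upper limits in the statement. As in [6], we pass to the limit in the subgradient inequality:
$$\langle x^*,y\rangle\le\liminf_n\ \mu_n\big(\Phi(y)-\Phi(x_n)\big)\qquad\text{for all }y\in\operatorname{dom}\Phi. \tag{3.7}$$

(a) If $\mu_n\Phi(x_n)\to0$, the right side of (3.7) is nonpositive for $y\in S$, so $x^*\in N_S(0)$. This proves (3.1) and (3.2).

(b) Suppose that $\mu_n\to0$. By lower semicontinuity, $\Phi(x_n)\ge\Phi(0)-1$ eventually, so the right side of (3.7) is nonpositive for every $y\in\operatorname{dom}\Phi$. Thus $x^*\in N_{\operatorname{dom}\Phi}(0)$. Also $N_{\operatorname{dom}\Phi}(0)\subset N_S(0)$, because $S\subset\operatorname{dom}\Phi$. With Step 1, this proves both equalities in the second case of (3.3).

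(c) Suppose that $\Phi(0)=0$, and let $y\in S$. If $\Phi\ge0$ on $X$, then (3.7) gives $\langle x^*,y\rangle\le0$ at once. Otherwise choose $z$ with $\Phi(z)<0$, and put $y_t=(1-t)y+tz$ for $0<t<1$. Since $\Phi(y_t)<0=\Phi(0)$, lower semicontinuity gives $\Phi(y_t)<\Phi(x_n)$ for large $n$. Hence $\langle x^*,y_t\rangle\le0$ by (3.7), and letting $t\downarrow0$ gives $\langle x^*,y\rangle\le0$. This proves the first case of (3.3). □

*Remark* 3.2. The usual penalty $n\max\{\Phi-\lambda,0\}^2$ gives a zero multiplier whenever the minimizer $x_n$ lies in $S$. The optimality condition then produces an element of $N_{\operatorname{dom}\Phi}(x_n)$, which must still be approximated by multiples of subgradients. The exponential avoids this step because its derivative never vanishes.

The explicit multiplier also locates $x_n$, since $\mu_n>1$ exactly when $x_n\notin S$. This gives a quick proof of [6, Theorem 3.5], which was originally derived from Attouch's theorem.

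**Corollary 3.3.** *In the setting of Theorem 3.1, assume that $\Phi(\bar x)=\lambda$, $\bar x\in\operatorname{int}(\operatorname{dom}\Phi)$ and $\bar x\notin\operatorname{int}S$. Then*
$$N_S(\bar x)=\limsup_{x\to\bar x,\ x\notin S}\mathbb R_+\partial\Phi(x).$$

*Proof.* The inclusion $\supset$ follows from (3.3). A lower semicontinuous convex function on a Banach space is locally Lipschitz and subdifferentiable on the interior of its domain [10, Chapter I]. So there is $\ell>0$ such that, for $x$ near $\bar x$, the set $\partial\Phi(x)$ is nonempty and its elements have norm at most $\ell$. As $\bar x\notin\operatorname{int}S$, the right side contains $0$.

Let $x^*\in N_S(\bar x)\setminus\{0\}$. Both sides are cones, so we may assume that $\|x^*\|>\ell$. The sequences in (3.4) then satisfy $\mu_n\ell\ge\|\mu_nu_n^*\|>\ell$ for large $n$. Thus $\mu_n>1$, that is, $x_n\notin S$. □

## 4. The case of a nonreflexive Banach space

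Theorem 3.1 can fail without reflexivity, as the following variant of [3, Example 3.6] shows. On $X=\ell^1$, take $\Phi(x)=\sum_jx_j^2$ and $\lambda=0$. Then $N_S(0)=\ell^\infty$, whereas all subgradients of $\Phi$ lie in the closed subspace $c_0$.

The substitute found in [6, Theorem 4.1] uses weak-star convergent nets. To obtain it, we recover compactness by also penalizing the distance to a finite-dimensional subspace. We replace exact minimization by Ekeland's principle [9], in the following form.

**(C)** If $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and bounded below, $f(0)<+\infty$ and $\varepsilon>0$, then there is a point $z$ with $f(z)\le f(0)$ that minimizes $f+\varepsilon\|\cdot-z\|$.

**Theorem 4.1.** *Let $X$ be any Banach space, let $\Phi:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and convex, and let $\lambda\in\mathbb R$ and $\bar x\in S=[\Phi\le\lambda]$. Then $x^*\in N_S(\bar x)$ if and only if there are nets $x_i\to\bar x$, $\mu_i\ge0$ and $u_i^*\in\partial\Phi(x_i)$ such that*
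$$\mu_iu_i^*\xrightarrow{w^*}x^*,\qquad\mu_i\langle u_i^*,x_i-\bar x\rangle\to0,\qquad\mu_i(\Phi(x_i)-\lambda)\to0. \tag{4.1}$$
*If $\Phi(\bar x)<\lambda$, the last condition may be replaced by $\mu_i\downarrow0$, and $N_S(\bar x)=N_{\operatorname{dom}\Phi}(\bar x)$.*

*Proof.* Assume again that $\bar x=0$ and $\lambda=0$, and let $x^*\in N_S(0)$. Fix a finite-dimensional subspace $L$ of $X$. The distance $d_L$ to $L$ is a continuous seminorm. With $F_n$ as in Section 3, apply (C) to $F_n+nd_L$ and $\varepsilon=1/n$. The resulting point $x_n$ satisfies
$$\tfrac1ne^{n\Phi(x_n)}+\|x_n\|^2+nd_L(x_n)\le\tfrac1n+\langle x^*,x_n\rangle. \tag{4.2}$$
As before, $(x_n)$ is bounded and $\limsup_n\Phi(x_n)\le0$. In addition $d_L(x_n)\to0$. Hence every subsequence has a further subsequence converging in norm to a point of $S$. It follows that $\limsup_n\langle x^*,x_n\rangle\le0$, and (4.2) gives $x_n\to0$ and $nd_L(x_n)\to0$.

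Put $\mu_n=e^{n\Phi(x_n)}$ and $g_n=\|\cdot\|^2-x^*+nd_L+\frac1n\|\cdot-x_n\|$. Lemma 2.1 provides $u_n^*\in\partial\Phi(x_n)$ with $-\mu_nu_n^*\in\partial g_n(x_n)$. Write the subgradient inequality for $g_n$ at the points $x_n\pm th$, divide by $t>0$ and let $t\downarrow0$. This yields
$$|\langle x^*-\mu_nu_n^*,h\rangle|\le\big(2\|x_n\|+\tfrac1n\big)\|h\|+nd_L(h)\qquad\text{for all }h\in X.$$
Taking $h\in L$ shows that $\|(x^*-\mu_nu_n^*)|_L\|\to0$. Taking $h=x_n$ shows that $\langle\mu_nu_n^*,x_n\rangle\to0$. Then (3.6) gives $\mu_n\Phi(x_n)\to0$ and $\mu_n\Phi(0)\to0$.

For each pair $i=(L,\varepsilon)$ with $\varepsilon>0$, we can therefore choose $x_i$, $\mu_i>0$ and $u_i^*\in\partial\Phi(x_i)$ such that
$$\|x_i\|+\|(x^*-\mu_iu_i^*)|_L\|+|\langle\mu_iu_i^*,x_i\rangle|+|\mu_i\Phi(x_i)|+|\mu_i\Phi(0)|\le\varepsilon.$$
Direct the pairs by increasing $L$ and decreasing $\varepsilon$. The resulting nets satisfy (4.1), and $\mu_i\to0$ if $\Phi(0)<0$.

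Conversely, the first two conditions in (4.1) imply that $\langle\mu_iu_i^*,y-x_i\rangle\to\langle x^*,y\rangle$ for every $y$. So (3.7) holds for these nets. Arguments (a) and (b) in the proof of Theorem 3.1 then apply unchanged and give the remaining inclusions. □

## 5. The case of finitely many constraints

For several constraints we use one exponential for each. This gives [6, Theorem 5.1], with the additional information that the multipliers can be taken positive and that complementarity holds for each constraint separately.

**Theorem 5.1.** *Suppose that $X$ is reflexive and that $\Phi_1,\dots,\Phi_k:X\to\mathbb R\cup\{+\infty\}$ are lower semicontinuous and convex. Let $\lambda_1,\dots,\lambda_k\in\mathbb R$ and $\bar x\in S=\bigcap_{j=1}^k[\Phi_j\le\lambda_j]$. Then*
$$N_S(\bar x)=\limsup_{\substack{x\to\bar x,\ \mu_j\ge0\\ \sum_j\mu_j(\Phi_j(x)-\lambda_j)\to0}}\partial\Big[\sum_{j=1}^k\mu_j\Phi_j\Big](x). \tag{5.1}$$
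*Every element of $N_S(\bar x)$ is obtained from sequences which satisfy, for each $j$,*
$$\mu_{j,n}>0,\qquad\mu_{j,n}(\Phi_j(x_n)-\lambda_j)\to0,\qquad\mu_{j,n}(\Phi_j(\bar x)-\lambda_j)\to0. \tag{5.2}$$

*Proof.* We may assume that $\bar x=0$ and that all $\lambda_j=0$. Given $x^*\in N_S(0)$, put $g=\|\cdot\|^2-x^*$, and use (A) to choose a minimizer $x_n$ of $\frac1n\sum_je^{n\Phi_j}+g$. Comparison with the value at $0$ gives
$$\tfrac1n\sum_je^{n\Phi_j(x_n)}+\|x_n\|^2\le\tfrac kn+\langle x^*,x_n\rangle.$$
Thus $(x_n)$ is bounded and $\limsup_n\Phi_j(x_n)\le0$ for each $j$. The argument following (3.5) shows that $x_n\to0$.

Put $\mu_{j,n}=e^{n\Phi_j(x_n)}$. For $y\in\bigcap_j\operatorname{dom}\Phi_j$, the function
$$\theta(t)=\tfrac1n\sum_je^{n[(1-t)\Phi_j(x_n)+t\Phi_j(y)]}+(1-t)g(x_n)+tg(y)$$
satisfies $\theta'(0)\ge0$, as in Lemma 2.1. This says that $x_n$ minimizes $\sum_j\mu_{j,n}\Phi_j+g$. By (B) and (2.2), there is $x_n^*\in\partial[\sum_j\mu_{j,n}\Phi_j](x_n)$ with $\|x^*-x_n^*\|\le2\|x_n\|$. The subgradient inequality, tested at $0$, gives
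$$\sum_j\Big(\mu_{j,n}\Phi_j(x_n)+\tfrac1n\Big)+\sum_j\big(-\mu_{j,n}\Phi_j(0)\big)\le\langle x_n^*,x_n\rangle+\tfrac kn\longrightarrow0.$$
All $2k$ terms on the left are nonnegative, so each tends to $0$. This proves (5.2) and the inclusion $\subset$ in (5.1).

Conversely, let $x_n$, $\mu_{j,n}$ and $x_n^*\to x^*$ be any sequences admitted in the upper limit (5.1). For $y\in S$ we have
$$\langle x_n^*,y-x_n\rangle\le-\sum_j\mu_{j,n}\Phi_j(x_n)\longrightarrow0,$$
and hence $x^*\in N_S(0)$. □
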